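# Constant-Depth Graph Neural Networks Approximate Uniform Facility Location Below the Guha–Khuller Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing neural networks (MPNNs) with a handful of layers find near-optimal solutions to Uniform Facility Location (UniFL) in experiments. Their known worst-case guarantees are much weaker than those of sequential algorithms. We ask whether bounded depth is the cause, and show that it is not. An MPNN with random features and an absolute constant number of layers achieves ratio 1.462 on every finite metric space. This is below the Guha–Khuller constant $\alpha_*\approx1.4631$, which is the approximation threshold of general metric facility location and, to our knowledge, the best published constant for the UniFL in polynomial time. The main step solves the linear relaxation within $1+\varepsilon$ at a depth independent of size and degree. Conversely, no MPNN of depth $o(\log n)$ achieves ratio 1.336.

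## 1 Introduction

An MPNN with $L$ layers decides about a vertex from its $L$-hop neighborhood. This makes it fast and lets it run on graphs of any size. It also imposes limits. For example, no bounded number of rounds gives a constant-factor approximation to vertex cover, even fractionally (Kuhn et al., 2016).

Qian et al. (2026) study MPNNs for the *uniform facility location problem* (UniFL). Their input is the graph that joins points at distance at most the opening cost. They prove that deterministic MPNNs followed by independent sampling have optimal ratio $\Theta(\log n)$, and they obtain a constant by repeating a sampling step until every point is served. Yet their trained six-layer networks come within about one percent of the optimum on synthetic data.

This raises a question about their graph encoding. *With random features available, does bounded depth force a worse ratio than the best sequential algorithms achieve?* The obstacle is that those algorithms rely on a solution to a global linear program.

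We show that the encoding removes this obstacle. The linear program needs many iterations only where points are densely packed. In such places the relevant distances are short, so a single hop in the input graph covers many iterations.

**Contributions** We prove the following for all finite metric spaces.

1. An MPNN with $O(\varepsilon^{-6}\log(1/\varepsilon))$ layers solves the linear relaxation of the UniFL within a factor $1+\varepsilon$ (Proposition 4).
2. A constant number of further layers rounds this solution, for an overall ratio of 1.462 (Theorem 2). The rounding passes $\alpha_*$ because it sometimes opens a client that carries no fractional opening value.
3. No MPNN with $o(\log n)$ layers has ratio 1.336, whatever its width (Proposition 8).

*Hence, the best ratio attainable at constant depth lies between 1.336 and 1.462, and so does the integrality gap of the UniFL relaxation.*

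### 1.1 Related work

**MPNNs and local algorithms** With identifiers and sufficient width, MPNNs simulate local distributed algorithms (Loukas, 2020). Random features supply the identifiers (Sato et al., 2021). Gehweiler et al. (2014) give a constant-round, constant-factor algorithm for the UniFL. Distributed algorithms for general opening costs use a number of rounds that grows with $n$ (Briest et al., 2011; Berns et al., 2013). Our last step uses the two opening rules of Czumaj et al. (2024).

**Facility location problem** Guha and Khuller (1999) proved that general metric facility location is hard to approximate below the root $\alpha_*$ of $\alpha=1+2e^{-\alpha}$. The ratio 1.488 of Li (2013) was recently improved to $\alpha_*+\varepsilon$ through work of OpenAI (2026), which builds on Byrka et al. (2026a). Hajiaghayi et al. (2026) then obtained $\alpha_*-\Omega(m^{-1/2})$ for $m$ facilities. We use their one-step inequality, stated as Theorem 5.

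Anand and Lee (2024) exploit the option of opening clients in a parameterized algorithm for $k$-median. Our second rounding stage adapts their choice between a cluster's leader and a random member, and our lower bound uses their hypergraph calculation. Byrka et al. (2026b) treat clients with spread-out and with concentrated distances by complementary arguments, as we do. Our grouping resembles greedy capture (Chen et al., 2019).

**Parallel linear programming** Our fractional algorithm uses the multiplicative increments of Luby and Nisan (1993) and Young (2001). Hajiaghayi et al. (2026) already use Mettu–Plaxton radii as client penalties, to speed up a sequential solver. What is new here is a bound on the number of hops that does not depend on the instance.

## 2 Background

**Basic notations** Write $a_+=\max\{a,0\}$. For a nonnegative vector $y$, let $y(U)=\sum_{i\in U}y_i$, and let $|y|$ be the sum of all its entries. Balls are open: $B(x,t)=\{v:d(x,v)<t\}$.

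**Randomized MPNNs** Each vertex starts with an independent uniform number from $[0,1]$, which provides an identifier and all its random choices. In each layer, a vertex updates its feature vector from the multiset of its neighbors' features and the corresponding edge weights. The aggregation and update maps are arbitrary measurable functions, and the width may depend on $n$. *Depth* means the number of layers.

In $k+1$ layers, a vertex can collect the weighted subgraph induced by its $k$-hop neighborhood. It therefore suffices to give algorithms whose output at each vertex depends on boundedly many hops.

### 2.1 Uniform facility location

An instance is a metric space $S=(\mathcal X,d)$ with $n$ points. The network receives the edge-weighted graph $G_S$ that joins points at distance at most 1. We replace $d$ by the metric $\min\{d,1\}$, set $d(x,\emptyset)=1$, and minimize
$$\mathrm{cost}(F)=|F|+\sum_{x\in\mathcal X}d(x,F),\qquad F\subseteq\mathcal X .$$
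The truncation is harmless, since one more layer can open every $x$ with $d(x,F)=1$. Denote the minimum by $\mathrm{Opt}_S$.

**The linear relaxation** For $y\ge0$, put
$$C_x(y)=\int_0^1\bigl(1-y(B(x,t))\bigr)_+\,dt,\qquad \mathrm{val}(y)=|y|+\sum_xC_x(y).$$
Then $\mathrm{LP}_S=\min_y\mathrm{val}(y)\le\mathrm{Opt}_S$. This is the standard relaxation with the assignment variables eliminated. For weights $w_x(t)\in[0,1]$, define the *load* of a point $f$ by
$$\Gamma_f=\sum_x\int_0^1w_x(t)\,\mathbf 1[f\in B(x,t)]\,dt .$$
Since $w\le(1-y(B))_++w\,y(B)$ for every ball $B$, we have weak duality:
$$\Gamma_f\le1\text{ for all }f\quad\Longrightarrow\quad\sum_x\int_0^1w_x(t)\,dt\le\mathrm{LP}_S.\tag{1}$$

**Radii** The *radius* $r_x\in[1/n,1]$ solves $\sum_v(r_x-d(x,v))_+=1$. We use the following form of known properties (Mettu and Plaxton, 2003; Bădoiu et al., 2005).

**Lemma 1.** *We have $|B(x,r_x)|\ge1/r_x$, $\;|r_x-r_v|\le d(x,v)$, and $\sum_xr_x\le2\,\mathrm{LP}_S$.*

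## 3 A constant-depth MPNN for approximating the UniFL

Our main result is the following.

**Theorem 2.** *There is an absolute constant $L$ and a randomized MPNN of depth $L$ whose output $F$ satisfies*
$$\mathbb E[\mathrm{cost}(F)]\le1.462\cdot\mathrm{LP}_S\le1.462\cdot\mathrm{Opt}_S$$
*on every UniFL instance $S$. Its decision rule does not depend on $n$. Its width and its expected number of operations on real numbers are polynomial in $n$.*

The network solves the relaxation, rounds the solution, and repairs rare failures. We describe these parts in turn. The proofs are in Appendix A.

### 3.1 Compressing short-range computations

A *walk* is a sequence of points whose consecutive distances are below 1. Its *length* is the sum of these distances.

**Lemma 3.** *Consider a procedure in which each point's initial state depends on $O(1)$ hops. In step $j$, each point updates its state using only points that it can reach by walks of length at most $\lambda_j$. If $\sum_j\lambda_j\le\lambda$, then a randomized MPNN of depth $2\lambda+O(1)$ computes the final states, regardless of the number of steps.*

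### 3.2 Solving the relaxation

Let $1/\varepsilon\ge10$ be an integer. Put $\kappa=1+1/\varepsilon$, $M=\varepsilon^{-3}$, and
$$\bar r_x=\min\Bigl\{1,\ \min_f\bigl(d(x,f)+\kappa r_f\bigr)\Bigr\},\qquad a_x=(1-\varepsilon^2)\bar r_x .$$
The algorithm raises a demand $\tau$ from 0 to 1. Its loads $\Gamma_f$ are computed from the current $y$ and $\tau$, with the weights
$$w_x(t)=\mathbf 1[t<a_x]\cdot\mathbf 1[y(B(x,t))<1]\cdot\exp\bigl(-\varepsilon^{-2}(y(B(x,t))-\tau)_+\bigr).$$

> **FractionalUniFL**$(\mathcal X,d)$
> 1. Set $y_f=\varepsilon^2r_f$ for every $f$.
> 2. **For** $\tau=0,\frac1M,\dots,\frac{M-1}M$, run one *phase*: **while** some load exceeds 1, multiply all $y_f$ with $\Gamma_f>1$ by $1+1/M$, in parallel.
> 3. Compute $c_x=\int_0^{\bar r_x}(1-y(B(x,t)))_+\,dt$ for every $x$.
> 4. **Return** $y'_x=\min\{1,y_x+\varepsilon c_x\}$.

A phase may take a number of iterations logarithmic in $n$. However, only points with exponentially small radius take part in the late iterations, so Lemma 3 applies.

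**Proposition 4.** *FractionalUniFL returns $y'$ with $\mathrm{val}(y')\le(1+O(\varepsilon))\,\mathrm{LP}_S$. A randomized MPNN of depth $O(\varepsilon^{-6}\log(1/\varepsilon))$ computes $y'$.*

### 3.3 Rounding below the Guha–Khuller threshold

Let $A(\theta)=1+2\int_0^1(1-e^{-s\theta})\,ds$. This function is increasing and concave, with $A(0)=1$ and $A(1)=\beta:=1+2/e$. The next statement is the only non-elementary result that we import. It rests on the comparison theorem of OpenAI (2026).

**Theorem 5** (Hajiaghayi et al., 2026, Corollary 3.6 and Equation (23), with $\delta=0$). *Consider a client $x$ and a finite set $U$ of sites in a pseudometric space. Let $z\in(0,1]^U$ with $|z|\ge1$, and let $\theta\in[0,1]$. For $h,i\in U$, put*
$$q_{hi}=\min\Bigl\{1,\frac{2\,(1-d(i,h)/\varrho_i)_+}{A'(\theta)}\Bigr\},$$
*where $\varrho_i>0$ is the least value for which $\sum_hz_hq_{hi}=1$. If the sites at distance zero from $i$ already have mass at least 1, instead fill this sum greedily from those sites, starting with $q_{ii}=1$.*

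*For $0\le u\le z$ with $|u|\le1$, and for $b\ge0$, define*
$$V(u)=\sum_iu_id(x,i),\qquad\phi_\theta(u,b)=\bigl(A(\theta)+A'(\theta)(|u|-\theta)\bigr)V(u)+(1-|u|)\,b .$$
*Let $\phi^h$ be the minimum of $\phi_\theta(u',\min\{b,d(x,h)\})$ over all $u'$ obtained from $(u_i(1-q_{hi}))_i$ by setting some coordinates to zero. Then*
$$\sum_hz_h\bigl(\phi^h-\phi_\theta(u,b)\bigr)\le\theta A''(\theta)(|u|-\theta)V(u).$$

Our rounding receives $y\in[0,1]^{\mathcal X}$, caps $\pi_x\in(0,1]$, and an accuracy $\eta$, where $1/\eta$ is a multiple of 10. Put
$$\delta=\eta^2,\qquad K=\lceil3\delta^{-1}\ln(1/\eta)\rceil,\qquad g=0.4579,\qquad p=0.00124 .$$

**Atoms** Independently, each point $x$ hosts $\lfloor y_x/\delta\rfloor$ or $\lceil y_x/\delta\rceil$ *atoms*, with mean $y_x/\delta$. Each atom has mass $\delta$, and $\hat y$ denotes the resulting mass vector. Given the atoms, the following two stages run independently.

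**First stage** For an atom $i$, let $\Lambda_i\in(0,1]$ be the largest $t\le1$ such that $B(i,t)$ contains at most $K$ atoms. Let $N_i$ be the set of atoms in $B(i,\Lambda_i)$. Attach to $i$ a pendant edge of length $(1-\eta)\Lambda_i$, and place $1/\eta$ *dummies* at its far end. The dummies keep $i$ from interacting with atoms outside $N_i$.

Atoms start with mass $z_i=\delta$, and dummies always have mass 1. During the time interval $0\le\tau\le\ln(1/\eta)$, each atom or dummy $h$ *fires* at rate $z_h$. When $h$ fires, every atom updates $z_i\leftarrow z_i(1-q_{hi})$. The coefficients are those of Theorem 5, for the sites of positive mass and $\theta=e^{-\tau}$.

The network evaluates this process only up to a constant number of hops, as specified in Lemma 9. The set $F_1$ consists of the locations of the atoms that it can certify to have fired.

**Second stage** Let $A_x$ be the $0.93/\delta$ atoms nearest to $x$, and let $R_x$ be the largest of their distances from $x$. If there are too few atoms, set $R_x=1$. Points with $0<R_x<1$ are divided into *classes*: class $j\ge0$ consists of those with $(1+\eta)^{-j-1}\le R_x<(1+\eta)^{-j}$. Initially, all atoms are *free*.

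> **GroupAndSample**
> 1. **For** each class, from small radii to large, **repeat** $\lceil\delta^{-1}\ln(1/(\eta\delta))\rceil$ times:
>    - A point $x$ of the class is *active* if the set $e_x$ of free atoms in $A_x$ has mass at least $0.31$.
>    - Each active $x$ draws an exponential variable of rate $\pi_x$.
>    - If its variable is the smallest among the active $v$ with $e_v\cap e_x\ne\emptyset$, then $e_x$ becomes a *group* with *owner* $x$. Its atoms are no longer free.
> 2. Independently, each group opens at most one facility: its owner with probability $p$, or any given one of its atoms with probability $g\delta$.
> 3. Each free atom opens independently with probability $g\delta$.
> 4. **Return** the set $F_2$ of opened locations.

Sampling all atoms independently in this stage would give the ratio $\alpha_*$. The groups improve on it in one of two ways. If $A_x$ meets few groups, the openings in $A_x$ are negatively correlated. If it meets many, then many owners lie within about $2R_x$ of $x$.

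**Proposition 6.** *A randomized MPNN whose depth depends only on $\eta$ computes $F=F_1\cup F_2$, and*
$$\mathbb E\Bigl[|F|+\sum_x\min\{\pi_x,d(x,F)\}\Bigr]\le1.4619\,\mathrm{val}(y)+O(\eta)\sum_x\pi_x .$$

### 3.4 Repairing rare failures

Proposition 6 bounds only capped distances. A local repair removes the caps.

**Lemma 7.** *Let $\varepsilon\le1/3$ and $\pi_x=\min\{1,5r_x/\varepsilon\}$. Given any $F$, a randomized MPNN of depth $O(1)$ computes a set $F'$ with*
$$\mathbb E[\mathrm{cost}(F')]\le|F|+(1+2\varepsilon)\sum_x\min\{\pi_x,d(x,F)\}.$$

*Proof of Theorem 2.* Apply Proposition 4, then Proposition 6 with the caps of Lemma 7, and then Lemma 7. By Lemma 1, $\sum_x\pi_x\le10\,\mathrm{LP}_S/\varepsilon$. The expected cost is therefore at most
$$\bigl(1.4619+O(\varepsilon)+O(\eta/\varepsilon)\bigr)\mathrm{LP}_S,$$
with absolute implied constants. Fix $\varepsilon$ and then $\eta$ sufficiently small. Each vertex simulates the three procedures on its collected neighborhood, which takes polynomially many operations in expectation. ∎

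### 3.5 A lower bound for sublogarithmic depth

Although bounded depth solves the relaxation to any accuracy, it cannot do the same for the integral problem.

**Proposition 8.** *For every family of randomized MPNNs of depth $o(\log n)$, there are arbitrarily large instances $S$ with $\mathbb E[\mathrm{cost}(F)]>1.336\,\mathrm{Opt}_S$. There are also instances with $\mathrm{Opt}_S>1.336\,\mathrm{LP}_S$.*

## 4 Limitations and future directions

Theorem 2 concerns expressivity. The constant $L$ is very large, the update maps are general algorithms, and we make no claim that training finds them. The improvement over $\alpha_*$ is about $10^{-3}$, and the exact constant-depth threshold remains open. Our depth bound also uses that every point has unit demand, since this ties a point's radius to the number of iterations it needs.

Two natural next steps are to close the gap between 1.336 and 1.462, and to determine what is possible when the width is bounded as well.

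## 5 Conclusion

On the threshold graph of a UniFL instance, boundedly many layers suffice to solve the linear relaxation almost exactly and to round it below the Guha–Khuller constant. Ratios close to 1 are impossible in the worst case at any sublogarithmic depth. *The near-optimal performance of shallow trained networks must therefore come from structure in their input distributions.*

## A Missing proofs

### A.1 Radii and compression

*Proof of Lemma 1.* Each point of $B(x,r_x)$ contributes at most $r_x$ to the sum defining $r_x$, which gives the first claim. The second follows from
$$\sum_f\bigl(r_v+d(x,v)-d(x,f)\bigr)_+\ge\sum_f(r_v-d(v,f))_+=1$$
and symmetry. For the third, take $w_x(t)=\mathbf 1[t<r_x/2]$. By the second claim,
$$\Gamma_f=\sum_x(r_x/2-d(x,f))_+\le\tfrac12\sum_x(r_f-d(x,f))_+=\tfrac12 .$$
Now apply (1). ∎

*Proof of Lemma 3.* By induction over the steps, the final state of $x$ depends only on points reachable from $x$ by walks of length at most $\lambda$. Given such a walk, repeatedly replace two consecutive edges of total length below 1 by a single edge. By the triangle inequality, this does not increase the length.

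At the end, any two consecutive edges have total length at least 1. Hence at most $2\lambda+1$ edges remain, and all belong to $G_S$. So $x$ can collect $2\lambda+O(1)$ hops and simulate the procedure, skipping the steps in which no collected point acts. ∎

### A.2 Analysis of FractionalUniFL

*Proof of Proposition 4.* The function $\bar r$ is 1-Lipschitz, and $\sum_x\bar r_x\le\kappa\sum_xr_x\le2\kappa\,\mathrm{LP}_S$.

**Termination and depth.** Within a phase, loads never increase. So a point $f$ that is raised in iteration $i$ was raised in all earlier iterations of that phase. Moreover, $y_f\ge1$ implies $\Gamma_f=0$. Hence only points with
$$r_f<\varepsilon^{-2}(1+1/M)^{1-i}$$
need to act in iteration $i$. In particular, a phase has $O(M\log(n/\varepsilon))$ iterations.

To evaluate $\Gamma_f$, the point $f$ reads $y_v$ along walks $f,x,v$ with $f,v\in B(x,a_x)$. For such an $x$,
$$\bar r_x\le d(x,f)+\kappa r_f<(1-\varepsilon^2)\bar r_x+\kappa r_f ,$$
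so $\bar r_x<\kappa\varepsilon^{-2}r_f$. The walks in iteration $i$ therefore have length at most
$$\min\{2,\ 2\kappa\varepsilon^{-4}(1+1/M)^{1-i}\}.$$
These bounds sum to $O(M\log(1/\varepsilon))$ per phase. There are $M$ phases, and lines 1, 3 and 4 need $O(1)$ hops. Lemma 3 gives the stated depth.

**The cost after line 2.** Let $\psi(s)=\varepsilon^2-s$ for $s\le0$, and $\psi(s)=\varepsilon^2e^{-s/\varepsilon^2}$ for $s\ge0$. Then $-\psi'(s)=e^{-s_+/\varepsilon^2}$, which varies by a factor of at most $e^\varepsilon$ on any interval of length $1/M$. Writing $B=B(x,t)$, define
$$\Phi=(1-\varepsilon)|y|+\sum_x\int_0^{a_x}\mathbf 1[y(B)<1]\,\psi(y(B)-\tau)\,dt .$$
Initially, $\Phi\le\varepsilon^2\sum_x(r_x+\bar r_x)=O(\varepsilon)\,\mathrm{LP}_S$.

Suppose that an iteration adds the vector $\Delta$ to $y$. If $y(B)<1$, then $\Delta(B)\le1/M$, so the integrand falls by at least $e^{-\varepsilon}w_x(t)\Delta(B)$. This remains true if the indicator becomes zero, since $\psi>0$. The integrals thus fall by at least $e^{-\varepsilon}\sum_f\Delta_f\Gamma_f\ge(1-\varepsilon)|\Delta|$ in total. Hence $\Phi$ does not increase.

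At the end of a phase, all loads are at most 1. By (1), raising $\tau$ by $1/M$ then increases $\Phi$ by at most $e^\varepsilon\,\mathrm{LP}_S/M$. After the last such increase, $\tau=1$ and the integrand is at least $(1-y(B))_+$. Extending the integrals from $a_x$ to $\bar r_x$ adds at most $\varepsilon^2\sum_x\bar r_x$. Therefore
$$|y|+\sum_xc_x\le(1+O(\varepsilon))\,\mathrm{LP}_S.\tag{2}$$

**The cost after line 4.** We claim that $y'(B(x,\bar r_x))\ge1$ whenever $\bar r_x<1$. Choose $f$ with $\bar r_x=d(x,f)+\kappa r_f$. The Lipschitz property gives $\bar r_f\ge\kappa r_f$. Let $\sigma=(1-y(B(f,\kappa r_f)))_+$.

Each $v\in B(f,r_f)$ satisfies $\bar r_v\ge(\kappa-1)r_f$ and $B(v,(\kappa-1)r_f)\subseteq B(f,\kappa r_f)$. Hence $\varepsilon c_v\ge\sigma r_f$. There are at least $1/r_f$ such points, so $y+\varepsilon c$ has mass at least 1 in $B(f,\kappa r_f)\subseteq B(x,\bar r_x)$. Truncating coordinates at 1 does not change $(1-y(B))_+$ for any ball, which proves the claim.

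Consequently, $C_x(y')\le c_x$ for all $x$, and $\mathrm{val}(y')\le|y|+(1+\varepsilon)\sum_xc_x$. Now use (2). ∎

### A.3 Analysis of the rounding

We condition on the atoms until the end of the proof of Proposition 6. For a fixed point $x$, write $\pi=\pi_x$ and
$$m(t)=\min\{1,\hat y(B(x,t))\},\qquad \hat C=\int_0^\pi(1-m(t))\,dt .$$
Let $D_1$ be the minimum of $\pi$ and the distance from $x$ to the nearest fired atom or dummy. Let $D_2=d(x,F_2)$.

**Lemma 9.** *The first stage has the following properties.*

1. *The expected number of fired atoms is at most $|\hat y|$.*
2. *$\mathbb E[D_1]\le\beta\hat C+\eta\pi$.*
3. *$\Pr[D_1\ge t]\le\frac1{1+m(t)}+\eta$ for $0<t\le\pi$.*
4. *Within a number of hops that depends only on $\eta$, each atom can certify whether it fired, except with probability at most $\eta/K$.*

*Proof.* (1) Since $\sum_hz_hq_{hi}=1$, we have $\mathbb E[z_i(\tau)]=\delta e^{-\tau}$ for every atom $i$. Integrating the firing rates gives the claim. Note also that a set of atoms of initial mass at most 1 has expected final mass at most $\eta$.

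(2) Start with $b=\pi$, and let $u$ put mass $\delta$ on each of the $m(\pi)/\delta$ atoms nearest to $x$. Then $V(u)+(1-|u|)\pi=\hat C$, so $\phi_1(u,b)\le\beta\hat C$. When $h$ fires, replace $b$ by $\min\{b,d(x,h)\}$, and replace $u$ by a minimizer in the definition of $\phi^h$. This preserves $u\le z$, and $u$ always vanishes on dummies.

Between firings, $\theta=e^{-\tau}$ gives
$$\frac{d}{d\tau}\phi_\theta(u,b)=-\theta A''(\theta)(|u|-\theta)V(u).$$
By Theorem 5, the drift caused by firings is at most the negative of this quantity. All rates are bounded, so $\phi$ is a supermartingale.

By concavity, the coefficient of $V(u)$ is at least $A(|u|)>0$. So at the end, $\phi\ge(1-|u|)b\ge D_1-\pi|u|$, where $\mathbb E|u|\le\eta$.

(3) Choose a set $W$ of atoms in $B(x,t)$ of initial mass $m(t)$, and let $Z=z(W)$. Let $\Psi=1/(1+Z)$ until an atom of $W$ fires, and $\Psi=0$ afterwards.

Firings inside $W$ contribute drift $-Z/(1+Z)$. A firing of $h\notin W$ lowers $Z$ by $\Delta_h=\sum_{i\in W}z_iq_{hi}\le Z$, and so raises $\Psi$ by at most $\Delta_h/(1+Z)$. Since $\sum_hz_h\Delta_h=Z$, the process $\Psi$ is a supermartingale. At the end, the indicator that no atom of $W$ has fired is at most $\Psi+Z$, and $\mathbb E[Z]\le\eta$.

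(4) At radius $\Lambda_i$, each of the $1/\eta$ dummies of $i$ has coefficient at least $\eta$, because $A'\le1$. Thus $\varrho_i\le\Lambda_i$, and the update of $z_i$ involves only the atoms of $N_i$ and their dummies. The same holds in the zero-distance case.

Generate the process from independent Poisson clocks. A dummy rings at rate 1 and always fires. An atom $h$ rings at rate $\delta$ and then fires with probability $z_h/\delta$. The history of $i$ can now be evaluated recursively: for each ring in $N_i$ or its dummies, evaluate the masses in $N_i$ just before that ring.

We bound the recursion depth as in Nguyen and Onak (2008). Reaching depth $k$ requires atoms $i=i_0,\dots,i_k$ with $i_{j+1}\in N_{i_j}$, together with $k$ rings at strictly decreasing times, the $j$-th in $N_{i_j}$ or its dummies. An atom and its dummies ring at total rate at most $2/\eta$. So the expected number of such chains is at most
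$$\frac{\bigl(2K^2\eta^{-1}\ln(1/\eta)\bigr)^k}{k!}.$$
Choose $k$ so that this is at most $\eta/K$, and abandon the evaluation if it reaches depth $k$. Each level of the recursion moves at most one hop. ∎

Say that $x$ *fails* if it belongs to a class and is still active when that class is finished.

**Lemma 10.** *The second stage needs a depth that depends only on $\eta$. Moreover, $\mathbb E|F_2|\le0.4619\,|\hat y|$ and $\sum_x\pi_x\Pr[x\text{ fails}]\le\eta\sum_x\pi_x$.*

*Proof.* A round of class $j$ uses walks of length $O((1+\eta)^{-j})$. These bounds form a geometric series, so Lemma 3 applies. There are at most $|\hat y|/0.31$ groups, and $g+p/0.31=0.4619$.

The last claim follows from an argument in the style of Luby (1986). In a given round, let $\omega_i$ be the sum of $\pi_x$ over the active $x$ with $i\in e_x$. Put
$$\Omega=\sum_i\omega_i=\sum_{x\text{ active}}\pi_x|e_x| .$$
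An active $x$ forms a group with probability at least $\pi_x/\omega(e_x)$, and doing so removes $\omega(e_x)$ from $\Omega$. The new groups are disjoint, and inactive points stay inactive. So the expected decrease of $\Omega$ is at least $\sum_{x\text{ active}}\pi_x\ge\delta\Omega$.

Initially, $\Omega$ is at most $1/\delta$ times the sum of the caps in the class. After the prescribed number of rounds, its expectation is at most $\eta$ times that sum. The final value of $\Omega$ bounds the sum of the caps of the failing points. ∎

The next lemma contains the gain over $\alpha_*$.

**Lemma 11.** *Condition also on the groups. If $x$ does not fail, then $\mathbb E[\min\{D_1,D_2\}]\le1.4619\,\hat C+3\eta\pi$.*

*Proof.* Write $R=R_x$, and first assume $0<R<1$.

**The tail of $D_2$.** Consider the groups that meet $A_x$ and were formed by the end of the class of $x$. Let $s_1,\dots,s_k$ be the masses of their intersections with $A_x$. Since $x$ does not fail, $\sum_js_j\ge0.62$, and hence $\sum_js_j^2\ge0.62^2/k$. The owners of these groups lie within distance $(2+\eta)R$ of $x$.

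A group with mass $s$ in $B(x,t)$ opens nothing in this ball with probability at most $1-gs\le e^{-gs-g^2s^2/2}$. If its owner is in the ball, the probability is at most $1-gs-p\le e^{-p}(1-gs)$. Note that $g^2\cdot0.62^2/2>0.0402$, and put
$$\xi_1=e^{-0.0402/k},\qquad\xi_2=\xi_1e^{-pk}.$$
By independence, for all $t\le\pi$ outside $(2R,(2+\eta)R]$,
$$\Pr[D_2\ge t]\le\xi(t)e^{-gm(t)},\qquad\xi(t)=\begin{cases}1,&t\le R,\\ \xi_1,&R<t\le2R,\\ \xi_2,&t>2R.\end{cases}\tag{3}$$

**A gain for every $k$.** Let $H=\xi_1/2+(\beta-3/2)\xi_2$. If $k\ge20$, then
$$H\le0.5+0.23576\,e^{-0.0248}<0.73 .$$
If $k\le20$, then $e^{-pk}\le1-0.98\,pk$, and the AM–GM inequality gives
$$H\le(\beta-1)\exp\bigl(-0.0402/k-0.000389\,k\bigr)\le(\beta-1)e^{-0.0079}<0.73 .$$
At $(\xi_1,\xi_2)=(1,1)$ we have $H=\beta-1>0.73$. Move $(\xi_1,\xi_2)$ along the segment towards $(1,1)$ until $H=0.73$. The bound (3) remains valid, and now $0.9755\le\xi_2\le\xi_1\le1$.

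**Combining the stages.** Put $\lambda=\xi_2e^{-g}$, so that $\xi(t)e^{-gm(t)}\ge\lambda$. Since the stages are independent,
$$\mathbb E[\min\{D_1,D_2\}]=\int_0^\pi\Pr[D_1\ge t]\,\Pr[D_2\ge t]\,dt .$$
Split the bound (3) into $\lambda$ and the remainder. Apply Lemma 9(2) to the first part and Lemma 9(3) to the second. The excluded interval meets $[0,\pi]$ in length at most $\eta\pi$. We obtain
$$\mathbb E[\min\{D_1,D_2\}]\le\int_0^\pi\Bigl[\lambda\beta(1-m)+\frac{\xi(t)e^{-gm}-\lambda}{1+m}\Bigr]dt+3\eta\pi,\tag{4}$$
where $m=m(t)$. Let $J=e^{-g}(\xi_1-\xi_2)/2<0.0078$.

For $t>R$, we have $m\ge0.93$. Use $e^{-gm}-e^{-g}\le g(1-m)$ and $\frac1{1+m}\le\frac12+\frac{1-m}2$. The integrand in (4) is then at most
$$\Bigl(\beta e^{-g}+\frac g{1.93}+J\Bigr)(1-m)+J\,\mathbf 1[t\le2R]\ \le\ 1.35\,(1-m)+J\,\mathbf 1[t\le2R].$$
Charge the last term to the point $t-R\in(0,R]$.

For $t\le R$, we have $m<0.93$. Including this charge, the integrand is at most
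$$\Theta(m)=\lambda\beta(1-m)+\frac{e^{-gm}-\lambda}{1+m}+J .$$
The middle term is a product of nonnegative, decreasing, convex functions, so $\Theta$ is convex. To prove $\Theta(m)\le1.4619(1-m)$ on $[0,0.93]$, it therefore suffices to check the endpoints. Since $e^{-g}<0.63262$,
$$\Theta(0)=1+e^{-g}H<1.4619 .$$
The value $\Theta(0.93)$ increases in $\xi_1$ and decreases in $\xi_2$. Evaluating its three terms at $(\xi_1,\xi_2)=(1,0.9755)$ gives
$$\Theta(0.93)<0.0750+0.0188+0.0078<0.07\cdot1.4619 .$$
Thus the integral in (4) is at most $1.4619\,\hat C$.

**The remaining cases.** If $R=1$, only the range $t\le R$ occurs, so (3) holds for any pair with $\xi_2\le\xi_1\le1$ and $H=0.73$. If $R=0$, only the range $t>R$ occurs, and we take $\xi_1=\xi_2=1$. The same estimates apply in both cases. ∎

*Proof of Proposition 6.* Lemmas 9 and 10 give the depth and the bound $\mathbb E|F|\le1.4619\,|\hat y|$. It remains to account for dummies and uncertified atoms. We may assume that some atom exists, since otherwise $D_1=\pi$.

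Fix $x$, and let $h^*$ minimize $d(x,h)+\Lambda_h$ over all atoms $h$. The second stage misses any fixed set of $K$ atoms with probability at most $e^{-gK\delta}\le\eta$. So, except with probability $3\eta$, all of the following hold.

- We have $d(h^*,F_2)\le\Lambda_{h^*}$. This is automatic if $\Lambda_{h^*}=1$, and otherwise the closed ball of that radius contains more than $K$ atoms.
- If there are more than $K$ atoms, then the second stage opens one of the $K$ nearest to $x$.
- Each of the at most $K$ nearest atoms certifies whether it fired.

Assume that they hold. If $D_1$ is attained by a dummy, the first item gives $d(x,F)\le D_1/(1-\eta)$. If it is attained by an atom, the other two give $d(x,F)\le D_1$. Otherwise, $D_1=\pi$. In every case,
$$\min\{\pi,d(x,F)\}\le\min\{D_1,D_2\}+2\eta\pi .$$
By Lemma 11,
$$\mathbb E[\min\{\pi,d(x,F)\}]\le1.4619\,\hat C+8\eta\pi+\pi\Pr[x\text{ fails}].\tag{5}$$

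Finally, we average over the atoms. We have $\mathbb E|\hat y|=|y|$. If $y(B)=s$, then $\hat y(B)$ has mean $s$ and variance at most $\delta s$. For $s\le1$, this gives $\mathbb E(1-\hat y(B))_+\le1-s+\eta$. For $s>1$, the inequality $(1-\hat y(B))_+\le|s-\hat y(B)|/s$ gives the bound $\eta$. Hence $\mathbb E[\hat C]\le C_x(y)+\eta\pi_x$. Sum (5) over $x$ and apply Lemma 10. ∎

### A.4 Analysis of the repair

*Proof of Lemma 7.* Draw fresh independent uniform labels $U_x\in[0,1]$. Following Czumaj et al. (2024), let $Q$ contain $x$ if $U_x\le r_x$, or if $x$ has the smallest label in $B(x,r_x)$. By Lemma 1, $\Pr[x\in Q]\le2r_x$.

We claim that $\mathbb E[d(x,Q)]\le3r_x$. Put $x_0=x$, and let $x_{i+1}$ have the smallest label in $B(x_i,r_{x_i})$. Stop at the first $k\ge1$ with $x_{k+1}=x_k$, so that $x_k\in Q$. Every $x_i\notin Q$ satisfies $r_{x_i}<U_{x_i}$, and hence
$$d(x,Q)\le r_x+\sum_{i=1}^kU_{x_i}.$$
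Reveal the labels one ball at a time. By Lemma 1, $\mathbb E[U_{x_1}]\le r_x$. When we reach $x_i$ with $i\ge1$, its label is the smallest revealed so far. If the sequence continues, the next label is a minimum of fresh uniform variables conditioned to be below $U_{x_i}$. Its density is nonincreasing, so its conditional mean is at most $U_{x_i}/2$. Summing the geometric series proves the claim.

Let $F'=F\cup\{f\in Q:d(f,F)>r_f/\varepsilon\}$. If $f$ is the point of $Q$ nearest to $x$, then
$$d(x,F')\le d(x,f)+r_f/\varepsilon\le(1+1/\varepsilon)\,d(x,Q)+r_x/\varepsilon .$$
The right side has expectation at most $5r_x/\varepsilon$. Since also $d(x,F')\le d(x,F)\le1$, we get $\mathbb E[d(x,F')]\le\min\{\pi_x,d(x,F)\}$. Finally,
$$\Pr[x\in F'\setminus F]\le2r_x\,\mathbf 1[d(x,F)>r_x/\varepsilon]\le2\varepsilon\min\{\pi_x,d(x,F)\}.$$
Summing both bounds over $x$ proves the lemma. ∎

### A.5 The lower bound

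*Proof of Proposition 8.* Fix a large integer $\Delta$, and let $N\to\infty$ through multiples of 5. We write $o_\Delta(1)$ for terms that vanish as $\Delta\to\infty$. Take a set $V$ of $N$ vertices and $m=\Delta N/5$ independent random 5-tuples, called hyperedges. We compare two models.

- In the *uniform* model, all entries are independent and uniform in $V$.
- In the *planted* model, $V$ has five equal parts, and the $j$-th entry is uniform in part $j$.

The points of the instance are the vertices and the hyperedges. Distances are $\ell=2.2/\Delta$ times the distances in the incidence graph, capped at 2.

**The planted optimum.** Open the first part. Each hyperedge pays $\ell$, and each non-isolated vertex pays at most $2\ell$. The expected number of isolated vertices is at most $e^{-\Delta}N$. Hence
$$\mathbb E[\mathrm{Opt}]\le(3.2+o_\Delta(1))\,N/5.\tag{6}$$

**The uniform optimum.** Apply Hoeffding's inequality and a union bound over the $2^N$ vertex sets. With probability $1-o(1)$, every set of $aN$ vertices contains at least $(a^5-\Delta^{-1/3})m$ hyperedges.

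Consider any solution. Let $aN$ vertices be unopened, and let $a'N$ of these lie in no opened hyperedge. Then at least $(a-a')N/5$ hyperedges are open. An unopened hyperedge pays at least $\ell$. It pays at least $2\ell$ if it lies inside the first set, and at least $3\ell$ if it lies inside the second. An opened hyperedge pays 1, which exceeds each of these amounts by at least $1-3\ell$. In units of $N/5$, the cost is therefore at least
$$5(1-a)+(a-a')+2.2\,(1+a^5+a'^5)-o_\Delta(1).$$
The main expression is minimized over $a,a'\ge0$ at $a^4=4/11$ and $a'^4=1/11$. Its minimum is
$$7.2-3.2\,(4/11)^{1/4}-0.8\,(1/11)^{1/4}>4.2757.\tag{7}$$

**The network cannot tell the models apart.** Let $L=o(\log n)$ be the depth. The contribution $\mathbf 1[x\in F]+d(x,F)$ of a point to the cost lies in $[0,1]$. It is determined by the incidence-graph ball of radius $(L+2)/\ell=o(\log N)$ around $x$, together with the random features in that ball.

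Explore this ball breadth-first. In either model, while at most $T$ points have been seen, the number of new hyperedges at a vertex is within total variation distance $O(T/N)$ of a Poisson variable of mean $\Delta$. Each new hyperedge brings four new vertices, except with probability $O(T/N)$. Here the implied constants depend on $\Delta$.

Both explorations can thus be coupled to the same branching process, whose expected size up to the required radius is $N^{o(1)}$. With $T=N^{1/4}$, the coupling fails with probability $O(T^2/N)+N^{o(1)}/T=o(1)$. So the network's expected costs in the two models differ by $o(N)$.

By (7), its expected cost in the planted model is at least $(4.2757-o_\Delta(1)-o(1))\,N/5$. Since $4.2757/3.2>1.336$, comparison with (6) gives the first claim for some planted instance.

**The integrality gap.** In the uniform model, set $y=1/5$ on $V$ and $y=0$ elsewhere. A hyperedge with five distinct entries pays $\ell$, and its vertices pay at most $2\ell$. The expected number of remaining points is at most $(e^{-\Delta}+o(1))N$. Thus $\mathbb E[\mathrm{LP}]\le(3.2+o_\Delta(1)+o(1))\,N/5$, and (7) gives the second claim. ∎
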